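# Where the Spiral-Down Effect Stops When Protection Levels Are Quantiles of Past Sales

Claude

*Autonomous unpublished manuscript*

Suppose that an airline applies the Littlewood rule to the empirical distribution of its high-fare sales, and that sales never exceed the protection level and increase stochastically with it. The protection levels then decrease to a random limit. We ask where this descent ends, and whether it ends after finitely many flights. We show that the process has a branching structure. One integral equation gives the distributions of the limit and of the passage times, exactly if the high fare is an integer multiple of the low fare, and through two-sided bounds otherwise. For continuous, locally smooth demand with a single fixed point approached from above, the outcome depends on the slope $\beta\in(0,1)$ of the demand quantile as a function of the protection level. If $\beta\le 1/2$, the descent almost surely stops after finitely many flights, strictly below the fixed point. If $\beta>1/2$, then with positive probability it never stops and converges exactly to the fixed point. For $\beta\le 1/2$ and every fare ratio, we obtain sharp asymptotics for the overshoot and the crossing time.

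*Subject classifications:* Pricing: revenue management. Forecasting: censored data. Probability: branching processes, martingales.

## 1. Introduction

A revenue manager who treats high-fare sales as exogenous demand makes two mistakes. He overlooks buy-down, since some customers who would pay the high fare take the low fare when it is offered. He also overlooks truncation, since customers who find the flight full are not recorded. Cooper, Homem-de-Mello, and Kleywegt (2006), henceforth CHK, showed that the first mistake alone can drive protection levels down. They also showed, under general conditions, that a limiting protection level is a fixed point, meaning a Littlewood quantile of the data that it generates.

With truncated data this description says little. Let $\ell^*$ be the fixed point for untruncated demand. In the smooth setting studied below, *every* level in $[0,\ell^*]$ is a fixed point for sales. CHK prove in their Section 5.2 that levels computed from sales decrease to some random variable, but they do not study its distribution. We therefore ask which of these fixed points is selected. In particular, must truncation push the manager below the point to which buy-down alone would take him?

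The starting point is that the sales records form a family tree. Let $f_1>f_2$ be the fares. The records take turns as protection level, in decreasing order, and each serves for about $f_1/f_2$ flights. The sales on those flights are its children. Thus the fare ratio acts as a reproduction number, and the level falls below $y$ when the records of size at least $y$ die out.

For smooth demand this leads to a threshold that does not involve the fares. The descent can end exactly at $\ell^*$ if and only if the slope $\beta$ of the demand quantile at $\ell^*$ exceeds $1/2$. In Example 5.1, $\beta$ is the fraction of customers willing to pay the high fare. For $0<\beta<1/2$ the behavior is governed by the exponent
$$\kappa:=\frac{1-2\beta}{1-\beta}.$$
The probability of stopping within $\varepsilon$ of $\ell^*$ is asymptotic to a multiple of $\varepsilon^\kappa$. The probability of still being above $\ell^*$ after $k$ flights is asymptotic to a multiple of $k^{-\kappa/2}$. If the manager collects $n$ observations before his first update, then the overshoot has order $n^{-1/\kappa}$ and a Weibull limit law.

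The closest work in operations research is that of Lee et al. (2012), who give conditions for convergence of empirical quantile decisions under decision-dependent demand. Kumar and Mouchtaki (2026) analyze the use of sales as demand by a newsvendor with a given data set. Alon et al. (2016) and Feldheim and Feldheim (2018) study admission processes driven by an empirical quantile. The latter authors couple the quantile with a random walk and show that its limit can be random, but leave the distribution of such limits open. Their process differs from ours. We know of no earlier description of the distribution of a spiral-down limit under decision-dependent demand and truncation.

Some of our ingredients are classical. For integer $f_1/f_2$, once the tree has been noticed, Propositions 1 and 2 are the generating-function and first-moment formulas of branching theory (Harris 1963). The limit is then a first-passage quantity of the kind studied by Bramson (1978). Our proof for general fares adapts the multiplicative martingales of Neveu (1988). The number $1/2$ also has a precedent: Pemantle (1991) found it as the threshold for one-sided convergence of a generalized Pólya urn. For the related elephant random walk with feedback slope $\beta$, Bertoin (2022) obtained the return-time exponent $1/2-\beta$. Our process depends on a whole empirical distribution and can never move upward, and its exponent is different, namely $(1/2-\beta)/(1-\beta)$.

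Section 2 sets up the model, and Section 3 explains the tree in a deterministic case. Section 4 treats general sales distributions. Section 5 contains the threshold and the limit laws, and Section 6 concludes. Proofs are in the Appendix.

## 2. The Framework

### 2.1. Observed Sales

Let $r:=f_2/f_1\in(0,1)$ and $\gamma:=1-r$, and fix an initial protection level $L^0>0$. At level $\ell\in[0,L^0]$, high-fare sales have distribution $G(\ell,\cdot)$. We write $G\varphi(\ell):=\int\varphi(x)\,G(\ell,dx)$. Two assumptions are in force throughout.

**Assumption (A1).** $G(\ell,\cdot)$ is concentrated on $[0,\ell]$.

**Assumption (A2).** $G(\ell,\cdot)$ is stochastically nondecreasing in $\ell$.

**Example 2.1.** A flight has $c\ge L^0$ seats. Every customer takes the low fare if it is available, and *flexible* customers pay the high fare otherwise. Arrivals may come in any order and do not depend on $\ell$. High-fare sales are the smaller of $\ell$ and the number of flexible customers after the first $c-\ell$ arrivals. This is CHK's Case 2.2.B without customers who insist on the high fare. Both assumptions hold, with $G(\ell,\cdot):=G(\lfloor\ell\rfloor,\cdot)$ at noninteger $\ell$.

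### 2.2. Dynamics of the Protection Levels

Flight $k+1$ uses level $L^k$ and produces sales $X^{k+1}$. Given the history $\mathcal F^k$, these sales have distribution $G(L^k,\cdot)$. Fix an initial batch size $n\ge1$, and let
$$L^k:=L^0\quad(k<n),\qquad L^k:=X^{\lceil k\gamma\rceil:k}\quad(k\ge n),\tag{1}$$
where $X^{i:k}$ is the $i$th smallest of $X^1,\dots,X^k$. For $n=1$ this is the rule in Section 5.2 of CHK.

Let $U$ be an *upper set*, that is, an interval $[x,L^0]$ or $(x,L^0]$. Let $N_k(U)$ count the first $k$ observations that lie in $U$. By (1),
$$L^k\in U\iff N_k(U)>rk\qquad(k\ge n).\tag{2}$$
Taking $U=(L^k,L^0]$ and using (A1) gives $L^{k+1}\le L^k$. Hence $L^k$ decreases to a limit $L$ with probability 1 (w.p.1). For $y\in(0,L^0]$, define
$$T(y):=\inf\{k\ge n:L^k<y\}.$$
This is the number of flights operated at levels of at least $y$, and $\{L<y\}=\{T(y)<\infty\}$.

## 3. A Deterministic Example

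Let $n=1$. Then $L^k$ is the $(\lfloor rk\rfloor+1)$th largest observation, and no later observation exceeds it. So the $i$th largest observation serves as $L^k$ for those $k\ge1$ with $(i-1)/r\le k<i/r$. If $1/r$ is an integer, every observation that gets a turn has exactly $1/r$ children, except the first, which has one fewer.

Table 1 of CHK has $L^0=10$, $r=2/5$, and sales $(\ell-2)^+$. Suppose that $t$ flights have been operated at levels of at least $\ell\ge4$. They produce all $t$ observations of size at least $\ell-2$. By (2), these support $\lceil t/r\rceil$ flights at levels of at least $\ell-2$. Starting from $t=1$, we obtain
$$1,\ 3,\ 8,\ 20,\ 50.$$
These are the last flights at levels $10,8,6,4,2$ in that table.

## 4. The Limit and the Passage Times

For $y\in(0,L^0]$ and $s\in(0,1]$, consider the equation
$$w(\ell)=1\quad(\ell<y),\qquad w(\ell)^r=s\,Gw(\ell)\quad(\ell\ge y).\tag{3}$$
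The initial batch enters through the functional
$$Q_n(u):=n\int_0^\gamma u\big(X^{\lceil nt\rceil:n}\big)\,dt.$$
It sums $u$ over the lowest $\gamma n$ initial observations, counting the last one fractionally.

**Proposition 1.** *Equation (3) has a smallest $[0,1]$-valued solution $w_{y,s}$, which is nonincreasing in $\ell$. Let $u:=-\log w_{y,s}\in[0,\infty]$. Then*
$$e^{-Q_n(u)-ru(L^n)}\ \le\ \mathbb E\big[s^{T(y)-n};\,T(y)<\infty\,\big|\,\mathcal F^n\big]\ \le\ e^{-Q_n(u)}.\tag{4}$$
*If $f_1/f_2$ is an integer, the upper bound is an equality.*

In particular, for $n=1$ and $w=w_{y,1}$,
$$Gw(L^0)\le\mathbb P[L<y]\le G(w^\gamma)(L^0).$$
With integer seat counts, (3) can be solved one scalar equation at a time, for $\ell=y,y+1,\dots$.

The mean passage time is related to a simpler process. Imagine a second manager who protects exactly as many seats as he sold at the high fare on the preceding flight. His levels form a Markov chain with kernel $G$, started at $L^0$. Let $\tau(y)$ be the number of steps that it takes to fall below $y$.

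**Proposition 2.** *If $n=1$, then, with infinite values allowed,*
$$\mathbb E\big[(f_1/f_2)^{\tau(y)-1}\big]\le\mathbb E[T(y)]\le\gamma^{-1}\,\mathbb E\big[(f_1/f_2)^{\tau(y)-1}\big].$$

This gives the speed of the truncated process in Section 5.2 of CHK, where all $D$ customers are flexible. Sales there are $(\ell-Y)^+$, where $Y:=(c-D)^+$ is the number of empty seats.

**Proposition 3.** *Consider this model with $n=1$ and $0<y\le L^0\le c$. If $\mathbb P[Y=0]\ge r$, then $\mathbb E[T(y)]=\infty$. Otherwise, let $\theta>0$ solve $\mathbb E[e^{-\theta Y}]=f_2/f_1$. Then*
$$r\,e^{\theta(L^0-y)}\le\mathbb E[T(y)]\le\frac r{\gamma\zeta}\,e^{\theta(L^0-y)},$$
*where $\zeta>0$ is the infimum of $\mathbb E[e^{-\theta(Y-x)}\mid Y>x]$ over $x\ge0$ with $\mathbb P[Y>x]>0$.*

## 5. Behavior Near the Fixed Point

In this section, sales are the smaller of $\ell$ and a nonnegative untruncated demand with distribution function $F(\ell,\cdot)$.

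**Assumption (B1).** $F$ is continuous on $[0,L^0]^2$ and nonincreasing in $\ell$.

**Assumption (B2).** There is an $\ell^*\in(0,L^0)$ such that $F(\ell,\ell)-\gamma$ has the same sign as $\ell-\ell^*$ on $[0,L^0]$.

**Assumption (B3).** $F$ is twice continuously differentiable near $(\ell^*,\ell^*)$. At that point, $g:=\partial_xF>0$ and $\beta:=-\partial_\ell F/g\in(0,1)$.

These conditions imply (A1) and (A2). The number $\beta$ is the slope of $\ell\mapsto F^{-1}(\ell,\gamma)$ at its fixed point $\ell^*$.

**Example 5.1.** Treat the customers of Example 2.1 as a continuum of total mass $D$, with a fraction $q\in(0,1)$ flexible throughout the booking period. Untruncated high-fare demand is $q(D-c+\ell)^+$. Suppose that $D$ has a continuous distribution function $\Phi$, which is twice continuously differentiable with $\Phi'>0$ near its $\gamma$-quantile $d$. Then
$$F(\ell,x)=\Phi(c-\ell+x/q),\qquad \ell^*=\frac{q(d-c)}{1-q},\qquad \beta=q.$$
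Assumptions (B1)–(B3) hold whenever $0<\ell^*<L^0\le c$.

### 5.1. The Threshold

**Proposition 4.** *Suppose that (B1)–(B3) hold, and let $n\ge1$. Then w.p.1, $L\le\ell^*$, and $\{L^k\}$ is eventually constant if and only if $L<\ell^*$. In addition:*

*(i) If $\beta\le1/2$, then $\mathbb P[L=\ell^*]=0$.*

*(ii) If $\beta>1/2$, then $0<\mathbb P[L=\ell^*]<1$.*

For $\beta\le1/2$ and $\varepsilon\in(0,1)$, define
$$\sigma(\varepsilon):=\begin{cases}\varepsilon^{\kappa}&\text{if }\beta<1/2,\\ 1/\log(1/\varepsilon)&\text{if }\beta=1/2.\end{cases}$$

**Proposition 5.** *Suppose that (B1)–(B3) hold with $\beta\le1/2$. For each $n$ there are $C_n,C_n'\in(0,\infty)$ such that*
$$\mathbb P[\ell^*-L\le\varepsilon]\sim C_n\,\sigma(\varepsilon)\quad(\varepsilon\downarrow0),\qquad \mathbb P[T(\ell^*)>k]\sim C_n'\,\sigma(k^{-1/2})\quad(k\to\infty).$$

Thus for $\beta\le1/2$ the fixed point is crossed w.p.1, but the crossing time has infinite mean.

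### 5.2. A Large Initial Batch

**Proposition 6.** *Suppose that (B1)–(B3) hold. There are $\lambda,\lambda'\in(0,\infty)$ for which the following statements hold for all $x>0$, with limits taken as $n\to\infty$.*

*(i) If $\beta<1/2$, then*
$$\mathbb P\big[n^{1/\kappa}(\ell^*-L)>x\big]\to e^{-\lambda x^\kappa},\qquad \mathbb E\big[e^{-xT(\ell^*)/n^{2/\kappa}}\big]\to e^{-\lambda'x^{\kappa/2}}.$$
*That is, the scaled overshoot has a Weibull limit, and the scaled crossing time has a positive stable limit of index $\kappa/2$.*

*(ii) If $\beta=1/2$, then $\mathbb P[\ell^*-L>e^{-nx}]\to e^{-\lambda/x}$.*

*(iii) If $\beta>1/2$, then $\mathbb P[L=\ell^*]\ge1-e^{-\lambda n}$ for every $n$.*

For instance, suppose that one third of the customers in Example 5.1 are flexible. Then the level crosses $\ell^*$ after a number of flights of order $n^4$, and stops at a distance of order $n^{-2}$ below it. If two thirds are flexible, the probability of ever crossing is exponentially small in $n$.

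## 6. Conclusions

### 6.1. What Truncation Adds

CHK showed that spiral down does not require truncation. Under (B1)–(B3), we have determined what truncation adds. With weak buy-down it almost surely lowers the final protection level. With strong buy-down it may leave the final level unchanged, and after a large initial batch it very probably does. In the latter case even perfect correction for lost sales offers the manager only the fixed point that he is already approaching.

### 6.2. Future Directions

Our results concern the empirical distribution of all past data, and they rely on (A1). That assumption can fail when customers buy the high fare while the low fare is open. Section 4 covers integer seat counts, but Section 5 does not, since a decreasing sequence of nonnegative integers always stops. A version of the threshold for integer models with large capacity remains open. So does the behavior of the distribution of $L$ just below its atom when $\beta>1/2$.

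## Appendix. Auxiliary Results and Proofs

For an upper set $U$, the definition of $Q_n$ gives
$$Q_n(\mathbb I_U)=(N_n(U)-rn)^+.\tag{5}$$
For $k\ge n$, let
$$B_k(u):=\sum_{j=n}^{k-1}\big[r\,u(L^j)-u(X^{j+1})\big].$$
The following pathwise statement takes the place of the tree for general fares.

**Lemma 1.** *Let $u:[0,L^0]\to[0,\infty)$ be nondecreasing and zero on $[0,y)$. Then $B_k(u)$ is constant for $k\ge T(y)$, and*
$$B_k(u)\le Q_n(u)+ru(L^n)\quad\text{for all }k\ge n.$$
*If $T(y)<\infty$, then $B_{T(y)}(u)\ge Q_n(u)$, with equality if $1/r$ is an integer.*

*Proof.* We have $u=\int_0^\infty\mathbb I_{\{u>t\}}\,dt$, and all the expressions are linear in $u$. So we may take $u=\mathbb I_U$ for an upper set $U\subset[y,L^0]$. If $L^n\notin U$, all terms vanish by (A1), (2), and (5).

Otherwise, let $K\le T(y)$ be the first $k>n$ with $L^k\notin U$, possibly infinite. For $k\le K$,
$$B_k(u)=Q_n(u)-[N_k(U)-rk],$$
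and $B_k(u)$ is constant afterward. By (2), the bracket is positive for $k<K$ and nonpositive at $K$. It decreases by at most $r$ in one step, so at $K$ it lies in $(-r,0]$. If $1/r$ is an integer, the bracket is an integer multiple of $r$, and hence is zero at $K$. □

**Proof of Proposition 1.** Iterate the map
$$w\mapsto\mathbb I_{[0,y)}+\mathbb I_{[y,L^0]}\,(sGw)^{1/r},$$
starting from $\mathbb I_{[0,y)}$. The iterates increase, lie below every solution, and are nonincreasing in $\ell$ by (A2). Their limit is therefore the smallest solution, and it is nondecreasing in $s$. The limit of $w_{y,s}$ as $s\uparrow1$ solves (3) with $s=1$ and is at most $w_{y,1}$. Hence it equals $w_{y,1}$.

Write $w=w_{y,s}$ and $T=T(y)$. The set $\mathcal Z:=\{w=0\}$ lies in $[y,L^0]$, and by (3), $G(\ell,\cdot)$ is concentrated on $\mathcal Z$ whenever $\ell\in\mathcal Z$. If $L^0\in\mathcal Z$, then all observations lie in $\mathcal Z$ w.p.1, and all three terms of (4) are zero.

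Suppose now that $w(L^0)>0$, so that $u$ is bounded. On $\{n\le k<T\}$,
$$\mathbb E\big[se^{ru(L^k)-u(X^{k+1})}\,\big|\,\mathcal F^k\big]=s\,w(L^k)^{-r}\,Gw(L^k)=1.$$
Thus $s^{(k\wedge T)-n}e^{B_k(u)}$ is a martingale, and it is bounded by Lemma 1. For $s<1$ it tends to zero on $\{T=\infty\}$. Therefore
$$\mathbb E\big[s^{T-n}e^{B_T(u)};\,T<\infty\,\big|\,\mathcal F^n\big]=1.\tag{6}$$
If $w_{y,1}(L^0)>0$, the functions $-\log w_{y,s}$ are uniformly bounded for $s$ near 1. Bounded convergence then extends (6) to $s=1$. Inserting the bounds of Lemma 1 into (6) proves (4) and the equality case. □

**Proof of Proposition 2.** Write $T=T(y)$ and $\tau=\tau(y)$, and let $\mathbb E_\ell$ refer to the chain started at $\ell$. Define
$$t_i(\ell):=\big(\mathbb E_\ell[r^{-(\tau\wedge i)}]-1\big)/\gamma,\qquad t:=\lim_i t_i.$$
These functions vanish below $y$ and are nondecreasing by (A2). On $[y,L^0]$, conditioning on the first step gives $rt_i=1+Gt_{i-1}\le1+Gt_i$ and $rt=1+Gt$. Also, $Q_1(u)=\gamma u(X^1)$, $L^1=X^1$, and $\gamma\,\mathbb E[t(X^1)]=\mathbb E[r^{1-\tau}]-1$.

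If $\mathbb E[T]<\infty$, optional stopping with bounded increments and Lemma 1 give
$$\mathbb E[T]-1\ge\mathbb E[B_T(t_i)]\ge\gamma\,\mathbb E[t_i(X^1)].$$
Letting $i\to\infty$ proves the lower bound. If $\mathbb E[r^{1-\tau}]<\infty$, then $t$ is bounded, and
$$\mathbb E[k\wedge T]-1=\mathbb E[B_k(t)]\le\mathbb E[t(X^1)].$$
Letting $k\to\infty$ proves the upper bound. □

**Proof of Proposition 3.** Let $S_j$ be the sum of $j$ independent copies of $Y$, and let $x:=L^0-y$. Then $\tau=\inf\{j:S_j>x\}$. If $\mathbb P[Y=0]\ge r$, then $\mathbb P[\tau>j]\ge r^j$, so $\mathbb E[r^{-\tau}]=\infty$.

Otherwise we use Lundberg's change of measure, weighting each step by $r^{-1}e^{-\theta Y}$. The time $\tau$ is finite w.p.1 under both laws, so $\mathbb E[r^{-\tau}e^{-\theta S_\tau}]=1$. Given $\tau$ and $S_{\tau-1}$, the mean of $e^{-\theta(S_\tau-x)}$ lies in $[\zeta,1]$. Hence $e^{\theta x}\le\mathbb E[r^{-\tau}]\le e^{\theta x}/\zeta$. Proposition 2 completes both cases. □

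From here on, (B1)–(B3) hold and **all levels are measured from $\ell^*$**. Thus the fixed point is $0$, and we call the initial level $\Lambda>0$. Put
$$\alpha:=1-\beta,\qquad b:=\frac{r\gamma}{2g},\qquad \psi(v):=1-(1-v)^r.$$
The power series of $\psi$ has nonnegative coefficients with sum 1. Hence $\psi(v)=rv+gbv^2+R(v)$ with $0\le R(v)\le v^3$ on $[0,1]$. With $v:=1-w_{y,s}$ and $\eta:=1/s-1$, equation (3) gives
$$Gv=(1+\eta)\psi(v)-\eta\quad\text{and}\quad-\eta\le Gv-rv\le v^2\qquad\text{on }[y,\Lambda].\tag{7}$$

**Lemma 2.** *For each $\delta\in(0,\Lambda)$ there is a $K_\delta<\infty$ with the following property. If $\varphi$ is bounded and measurable, and $r\varphi\le G\varphi$ on $(\delta,\Lambda]$, then $\sup\varphi\le K_\delta\sup_{x\le\delta}\varphi^+(x)$.*

*Proof.* By (B1), (B2), and compactness, there is a $\xi\in(0,\min\{r,\delta\})$ with $F(\ell,\ell-\xi)\ge\gamma+\xi$ on $[\delta,\Lambda]$. Let $M_j:=\sup\{\varphi^+(x):x\le\delta+j\xi\}$. For $\delta<\ell\le\delta+(j+1)\xi$,
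$$r\varphi(\ell)\le G\varphi(\ell)\le M_j+(r-\xi)M_{j+1}.$$
The right side also bounds $r\varphi(\ell)$ for $\ell\le\delta$. Taking the supremum gives $M_{j+1}\le M_j/\xi$. Finitely many steps reach $\Lambda$. □

We study (7) along two families of parameters, as $\varepsilon\downarrow0$:
$$\text{Family 1: }(y,\eta)=(-\varepsilon,0),\qquad\text{Family 2: }(y,\eta)=(0,\varepsilon^2).$$
In either family, write $v_\varepsilon:=1-w_{y,s}$ and $u_\varepsilon:=-\log w_{y,s}$.

**Lemma 3.** *For each family there are $\delta,h_0>0$ such that the following hold.*

*(a) If $\beta\le1/2$ and $\ell\in(0,\delta]$, then the upper and lower limits of $v_\varepsilon(\ell)/\sigma(\varepsilon)$ as $\varepsilon\downarrow0$ both have the form $h_0\ell^{\beta/\alpha}(1+O(\ell))$.*

*(b) If $\beta>1/2$, then $v_\varepsilon(\ell)\ge h_0\ell$ for all $\ell,\varepsilon\in(0,\delta]$.*

*Proof.* Take $\delta$ small, $\varepsilon\le\delta$, and $\ell\in[y,\delta]$. Put $\rho:=|\ell|+\varepsilon$ and $v:=v_\varepsilon$. The positive constants $c_i$, and the constants in $O(\cdot)$, do not depend on $\ell$ or $\varepsilon$. They remain valid when $\delta$ is decreased.

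*Step 1: A quadratic equation.* For $x\in[y,\ell]$, the probability that sales are at least $x$ is
$$1-F(\ell,x)=r-g\alpha\ell+g(\ell-x)+O(\rho^2).$$
Sales have no atom in $[y,\ell)$. Integrating over the level sets of the nondecreasing function $v$ therefore gives
$$Gv(\ell)=v(\ell)\big[r-g\alpha\ell+O(\rho^2)\big]+g\int_y^\ell v.$$
Combining this with (7), and using $\eta\psi(v)\le\rho^2v$, we obtain
$$g\int_y^\ell v+\eta=v(\ell)\big[g\alpha\ell+gb\,v(\ell)+O(\rho^2)\big]+R(v(\ell)).$$
The left side is at most $g\rho\,v(\ell)+\rho^2$, and $R\ge0$. Hence $v(\ell)=O(\rho)$, and so $R(v(\ell))=v(\ell)\,O(\rho^2)$. Define $a:=bv$ and $A(\ell):=\int_y^\ell a+b\eta/g$. Then
$$A=a\,(a+\alpha\ell+e),\qquad e=O(\rho^2).\tag{8}$$

We claim that $a(y)\ge c_1\varepsilon$. In Family 2 this follows from (8) and $A(0)=b\varepsilon^2/g$. In Family 1, the iteration that defines $w(y)$ is $w\mapsto(1-p+pw)^{1/r}$, where $p:=1-F(y,y)>r$. This increasing map has slope $p/r>1$ at its fixed point 1. It therefore sends some $w'\in(0,1)$ below itself, and the iterates from 0 stay below $w'$. Thus $a(y)>0$. Since $A(y)=0$, (8) gives $a(y)=\alpha\varepsilon+O(\varepsilon^2)$, which proves the claim.

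*Step 2: A differential equation.* Define
$$\Delta:=\sqrt{\alpha^2\ell^2+4A},\qquad z:=(\Delta-\alpha\ell)/2.$$
Then $\Delta\ge c_2\rho$. This is clear if $|\ell|\ge\varepsilon/2$. Otherwise $A$ is at least a constant multiple of $\varepsilon^2$, by the claim in Family 1 and by definition in Family 2.

Consider the larger root of $t^2+\mu t=A$ as a function of $\mu$. It equals $z$ at $\mu=\alpha\ell$ and $a$ at $\mu=\alpha\ell+e$. It is positive between these values: either $A>0$, or $\ell=-\varepsilon$ and $\mu<0$. Its logarithmic derivative is $-(\mu^2+4A)^{-1/2}$, which is $O(1/\rho)$ there because $\sqrt{\mu^2+4A}\ge\Delta-|e|$. Hence
$$a=z\,(1+O(\rho)).\tag{9}$$
For fixed $\varepsilon$, the function $z$ is Lipschitz. Differentiating $A=z(z+\alpha\ell)$ gives $a=z'\Delta+\alpha z$ almost everywhere. By (9),
$$(\log z)'=\frac{\beta}{\Delta}+O(1)\quad\text{a.e.},\qquad\text{where }\Delta=2z+\alpha\ell.\tag{10}$$
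The initial value $z(y)$ is $\alpha\varepsilon$ in Family 1 and $\sqrt{b/g}\,\varepsilon$ in Family 2.

*Step 3: The case $\beta<1/2$.* Let $I:=2z+(1-2\beta)\ell$. We have $I\ge z$, because $z\ge\alpha|\ell|$ when $\ell<0$. The identity $2\beta z+(1-2\beta)\Delta=\alpha I$ and (10) give
$$(\log I)'=\alpha/\Delta+O(1).$$
So $\log z-(\beta/\alpha)\log I$ has derivative $O(1)$. At $y$, both $z$ and $I$ are fixed positive multiples of $\varepsilon$. Since $1-\beta/\alpha=\kappa$, integration gives
$$z=c_3\,\varepsilon^\kappa I^{\beta/\alpha}(1+O(\rho)).$$
Fix $\ell>0$ and let $\varepsilon\downarrow0$. As $I$ is bounded, $z\to0$, and hence $I\to(1-2\beta)\ell$. Part (a) follows from (9).

*Step 4: The case $\beta=1/2$.* Now (10) reads $(\log z)'=1/(4z+\ell)+O(1)$. For $J:=\ell/z$ it follows that
$$J'=4(\log z)'+O(1+|J|),\qquad J(y)\in\{-2,0\}.\tag{11}$$
By (9) and Step 1, $z$ is bounded above and $z\ge c_4\varepsilon$. Integrating (11) and applying Gronwall's inequality gives $|J|=O(\log(1/\varepsilon))$.

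Fix $\ell>0$. Then $z(\ell)\ge c_5\ell/\log(1/\varepsilon)$, so $\log(z(\ell)/z(y))\sim\log(1/\varepsilon)$. Integrating (11) again yields
$$J(\ell)=(4+O(\ell)+o(1))\log(1/\varepsilon).$$
This proves (a) with $h_0=1/(4b)$.

*Step 5: The case $\beta>1/2$.* Choose $c_6>0$ with $\alpha+2c_6<\beta$. At almost every $\ell\in(0,\delta]$ where $z\le c_6\ell$, (10) gives
$$\big(\log(z/\ell)\big)'\ge\Big(\frac{\beta}{\alpha+2c_6}-1\Big)\frac1\ell-O(1)>0,$$
provided that $\delta$ is small. Since $z/\ell\to\infty$ as $\ell\downarrow0$, this ratio cannot fall below $c_6$ on $(0,\delta]$. Part (b) follows from (9). □

**Lemma 4.** *Let $\beta\le1/2$. For each family, $u_\varepsilon/\sigma(\varepsilon)$ is uniformly bounded for small $\varepsilon$. It converges pointwise to a nondecreasing function $h$ that vanishes for $\ell\le0$ and is positive for $\ell>0$.*

*Proof.* By (7), $\varphi:=v_\varepsilon+\eta/\gamma$ satisfies $r\varphi\le G\varphi$ on $[y,\Lambda]$. Since $\eta=o(\sigma(\varepsilon))$, Lemmas 2 and 3 give $\sup v_\varepsilon=O(\sigma(\varepsilon))$. It therefore suffices to treat $v_\varepsilon$ in place of $u_\varepsilon$.

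By Helly's selection theorem, every sequence $\varepsilon\downarrow0$ has a subsequence along which $v_\varepsilon/\sigma(\varepsilon)$ converges at every point. Any limit $h$ is bounded, nonnegative, and nondecreasing. By (7) and bounded convergence, $rh=Gh$ on $(0,\Lambda]$. By Lemma 3, $h(\ell)\sim h_0\ell^{\beta/\alpha}$ as $\ell\downarrow0$. So $h$ vanishes exactly for $\ell\le0$.

Let $h_1,h_2$ be two such limits, and let $t>1$. Then $h_1-th_2\le0$ for all $\ell\le\delta'$, for some $\delta'>0$. Lemma 2 extends this inequality to all $\ell$. Letting $t\downarrow1$ and exchanging the indices gives $h_1=h_2$. □

**Proof of Proposition 4.** Let $y>0$ and $v:=1-w_{y,1}$. This function vanishes below $y$ and satisfies $rv\le Gv$. Lemma 2 with $\delta<y$ gives $v\equiv0$, so $\mathbb P[L<y]=1$ by (4). Hence $L\le0$ w.p.1.

Let $E$ be the event that $\{L^k\}$ is eventually constant, and fix a small $\xi>0$. By (B1) and (B2), sales equal $\ell$ with probability at least some $p_\xi>r$ at every level $\ell\le-\xi$. Suppose that $k\ge n$ and $L^k=\ell\le-\xi$. By (2), the level stays at $\ell$ as long as $N_j([\ell,\Lambda])-rj$ stays positive. Until the level changes, this quantity is a random walk with steps $1-r$ and $-r$, and with drift at least $p_\xi-r$. The probability that such a walk never goes below its starting point is at least some $\pi_\xi>0$. Thus $\mathbb P[E\mid\mathcal F^k]\ge\pi_\xi$ on $\{L^k\le-\xi\}$. By Lévy's zero-one law, $E$ occurs w.p.1 on $\{L<0\}$.

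Conversely, sales have no atom at the fixed point $0$ unless the level is $0$. By induction, w.p.1 no observation and no level ever equals $0$. So $E$ fails w.p.1 on $\{L=0\}$.

If $\beta\le1/2$, then (4) and Lemma 4 give $\mathbb P[L<-\varepsilon]\ge e^{-nu_\varepsilon(\Lambda)}\to1$ along Family 1. This proves (i).

For any $\beta\in(0,1)$, monotonicity in $\ell$ and (B3) imply
$$F(\Lambda,0)<\gamma.\tag{12}$$
Now let $\beta>1/2$, and choose $\delta'\in(0,\delta]$ with $p:=1-F(\Lambda,\delta')>r$. By Lemma 3(b), $u_\varepsilon\ge h_0\delta'\,\mathbb I_{[\delta',\Lambda]}$ in Family 1. Apply (4) and (5), and let $\varepsilon\downarrow0$. This gives
$$\mathbb P[L<0]\le\mathbb E\big[e^{-h_0\delta'(N-rn)^+}\big]<1,\qquad N\sim\mathrm{Binomial}(n,p).\tag{13}$$

To see that $\mathbb P[L<0]>0$, it suffices by (4) to show that $\mathcal Z=\{w_{0,1}=0\}$ is empty. Suppose not, and let $x:=\inf\mathcal Z\ge0$. For $\ell\in\mathcal Z$, sales lie in $\mathcal Z$, so $F(\ell,x)=0$. Continuity gives $F(x,x)=0$, contradicting (B2). □

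**Proof of Proposition 5.** For either family and small $\varepsilon$, identity (6) gives
$$1-\mathbb E\big[s^{T(y)-n};\,T(y)<\infty\big]=\mathbb E\big[s^{T(y)-n}\big(e^{B_{T(y)}(u_\varepsilon)}-1\big);\,T(y)<\infty\big].\tag{14}$$
Let $T:=T(0)$, which is finite w.p.1 by Proposition 4. Since $L^T<0$, on almost every path $T(y)=T$ for all small $\varepsilon$. Thus $B_{T(y)}(u_\varepsilon)/\sigma(\varepsilon)\to B_T(h)$ w.p.1, by Lemma 4. By Lemma 1,
$$0\le B_{T(y)}(u_\varepsilon)\le nu_\varepsilon(\Lambda)=O(\sigma(\varepsilon))\quad\text{on }\{T(y)<\infty\}.$$
Bounded convergence shows that (14) is asymptotic to $C\sigma(\varepsilon)$, where $C:=\mathbb E[B_T(h)]<\infty$ depends on the family. By Lemma 1 and (12), $C\ge\mathbb E[Q_n(h)]>0$.

In Family 1, the left side of (14) is $\mathbb P[L\ge-\varepsilon]$, which proves the first assertion. In Family 2 we obtain
$$\sum_{k\ge0}\mathbb P[T-n>k]\,s^k\sim C\,\frac{\sigma(\sqrt{1-s})}{1-s}\qquad(s\uparrow1).$$
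We use Karamata's theorem in the following form (Feller 1971, Section XIII.5, Theorem 5). Let $q_k\ge0$ be monotone, let $\nu>0$, and let $\mathcal L$ be slowly varying. If $\sum q_ks^k\sim(1-s)^{-\nu}\mathcal L(1/(1-s))$, then $q_k\sim k^{\nu-1}\mathcal L(k)/\Gamma(\nu)$. Taking $\nu=1-\kappa/2$, with $\kappa=0$ when $\beta=1/2$, proves the second assertion. □

**Proof of Proposition 6.** By Hoeffding's inequality, the expectation in (13) decays exponentially in $n$. It is less than 1 for every $n$, so (iii) follows.

Let $\beta\le1/2$. Let $x(t)$ be the smallest $t$-quantile of $G(\Lambda,\cdot)$, and put $\bar Q(u):=\int_0^\gamma u(x(t))\,dt$. For nonnegative nondecreasing $u$, integrating (5) over level sets gives
$$|Q_n(u)/n-\bar Q(u)|\le u(\Lambda)\,d_n.$$
Here $d_n$ is the uniform distance between $G(\Lambda,\cdot)$ and the empirical distribution function of the initial batch. By the Glivenko–Cantelli theorem, $d_n\to0$ in probability.

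Suppose that $n\sigma(\varepsilon_n)\to t\in(0,\infty)$. Lemma 4 and bounded convergence give $Q_n(u_{\varepsilon_n})\to t\bar Q(h)$ in probability, and $u_{\varepsilon_n}(\Lambda)\to0$. The two bounds in (4) therefore have the same limit, and
$$\mathbb E\big[s^{T(y)-n};\,T(y)<\infty\big]\to e^{-t\bar Q(h)}.$$
By (12), $\bar Q(h)>0$. Call this constant $\lambda$ in Family 1 and $\lambda'$ in Family 2.

In Family 1, take $\varepsilon_n=xn^{-1/\kappa}$ if $\beta<1/2$, and $\varepsilon_n=e^{-nx}$ if $\beta=1/2$. This proves the two assertions about $L$. In Family 2 with $\beta<1/2$, take $s=\exp(-xn^{-2/\kappa})$, so that $t=x^{\kappa/2}$. Since $s^n\to1$, the assertion about $T(\ell^*)$ follows. □
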